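# How Many Cost-Sensitive Calls Does a Sum of Fractional-Convex Losses Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex and fractional-convex losses of the confusion matrix can be minimized by repeated cost-sensitive learning. We determine how far this extends to sums of $k$ fractional-convex losses. We count calls to an exact cost-sensitive oracle, with $k$ and the number of classes $n$ fixed. For smooth unconstrained sums whose numerators and denominators are bounded away from zero, the randomized complexity of reaching error $\varepsilon$ is $\varepsilon^{-2r/(r+3)}$ up to logarithmic factors, where $r=\min\{k,n\}-1$. Thus two ratios already rule out geometric convergence, but the exponent stays below 2. The bound with $r=n-1$ holds for arbitrary Lipschitz losses and constraints, and is tight for that class. Deterministic reductions need $\Omega(\varepsilon^{-k/4})$ calls when $2\le k\le n$. For $k\ge3$, one convex Lipschitz constraint raises the worst-case randomized exponent to $2(k-1)/(k+1)$ in the limit of many classes.

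## 1 Introduction

Classifiers are often judged by nonlinear functions of their confusion matrix, and must often meet constraints on coverage or fairness. Narasimhan (2018) reduces two families of such problems to cost-sensitive learning. COCO handles a convex loss under convex constraints. FRACO handles one fractional-convex loss by bisection, with error $O(2^{-T})$ after $T$ rounds, apart from the errors of its subproblems. If these are solved by a cutting-plane method, polylogarithmically many exact calls suffice.

Losses such as the macro F-measure add up several ratios. We ask what such sums cost *any* reduction to cost-sensitive learning. The table gives the exponent of $1/\varepsilon$ in the worst-case number of calls, under the assumptions of Section 2.

| Number of ratios | 1 | 2 | 3 | 4 | $k\ge3$ |
|---|---|---|---|---|---|
| Randomized, smooth, unconstrained, $n\ge k$ | 0 | 1/2 | 4/5 | 1 | $2(k-1)/(k+2)$ |
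| Randomized, convex constraint, $n\to\infty$ | 0 | 1/2 | 1 | 6/5 | $2(k-1)/(k+1)$ |

For deterministic reductions and $2\le k\le n$, the exponent lies between $k/4$ and $(k-1)/2$. Randomization is therefore necessary to keep it bounded.

**Related work.** Narasimhan et al. (2024) give ellipsoid reductions for convex losses and bisection for ratios of linear functions. For more general losses, Ramaswamy et al. (2015) search over all cost matrices. Approximating the set of confusion matrices as a generic convex body (Dudley, 1974) gives an exponent of order $n^2$. Searching a grid over $r$ non-convex directions gives exponent $r/2$, as Vavasis (1992) showed for quadratic programs. Our Theorem 2(a) is a baseline of that kind. To our knowledge, the remaining bounds are new.

The exponent $2r/(r+3)$ is known from the approximation of zonoids by zonotopes (Bourgain and Lindenstrauss, 1988; Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). Those results bound the size of an approximation to a known body. Theorem 1 borrows their combination of geometric partitions and sampling, but must access the distribution through the oracle. Our randomized lower bounds use Gaussian priors, as in Heinrich (1992), and a divergence argument from adaptive sensing (Arias-Castro et al., 2013).

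## 2 Problem Setting

Let $D$ be a distribution on $\mathcal X\times[n]$, and let $\eta_i(x)=\mathbf P(Y=i\mid X=x)$. A randomized classifier $h:\mathcal X\to\Delta_n$ has confusion matrix $C_{ij}[h]=\mathbf E[\eta_i(X)h_j(X)]$. These matrices form a compact convex set $\mathcal C_D$. We consider feasible problems
$$\psi^*=\min\{\psi(C):C\in\mathcal C_D,\ \phi(C)\le0\}.$$
Several constraints can be merged by taking their maximum. An *$\varepsilon$-solution* is a classifier with $\psi(C[h])\le\psi^*+\varepsilon$ and $\phi(C[h])\le\varepsilon$.

**Calls.** A call takes a matrix $L\in\mathbb R^{n\times n}$ with columns $L_j$. It returns the classifier $h_L(x)=\arg\min_j\langle\eta(x),L_j\rangle$, with ties going to the largest index, together with $C[h_L]$. This is the plug-in step of COCO with its statistical errors removed. We write
$$\sigma(L)=\min_{C\in\mathcal C_D}\langle L,C\rangle=\mathbf E\min_j\langle\eta(X),L_j\rangle .$$
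A *reduction* knows $\psi$ and $\phi$, makes adaptive calls, and outputs a mixture of the returned classifiers. A randomized reduction must succeed with probability at least $2/3$ for each $D$. Only calls are counted, and other computation is free.

**Losses.** All functions are defined on a known compact convex set $\Omega\subseteq[-2,2]^{n\times n}$, which contains every matrix within distance $\omega>0$ of $\mathcal C_D$. Distances between confusion matrices are in $\ell_1$. A *$k$-ratio loss* is
$$\psi=\sum_{i=1}^k f_i/g_i,$$
where the $f_i$ are convex, the $g_i$ are concave, and all are $G$-Lipschitz with values in $[b,1/b]$, $b>0$. It is *smooth* if their gradients are $\beta$-Lipschitz. From here on, $r=k-1$.

Constants may depend on $n,k,b,G,\beta,\omega$, but never on $D$ or $\varepsilon$. The letters $A$ and $c$ denote large and small positive constants that may change between lines. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$.

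## 3 Arbitrary Lipschitz Losses and Constraints

**Theorem 1 (Call Bound for Lipschitz Losses).** *Let $\psi$ and $\phi$ be $G$-Lipschitz, and not necessarily convex. A randomized reduction finds an $\varepsilon$-solution with $\tilde O(\varepsilon^{-2(n-1)/(n+2)})$ calls.*

This covers the macro F-measure when the class priors are bounded below. The proof shows that calls can simulate draws of $\eta(X)$. The draws are then used to estimate only the small regret of reference classifiers whose confusion matrices are known exactly.

## 4 Sums of Fractional-Convex Losses

We write a $k$-ratio loss as the minimum of an $r$-parameter family of single ratios. This is a homogeneous form of the AM–GM transform of Zhao et al. (2024), which is related to the quadratic transform of Shen and Yu (2018). For $\theta\in\mathbb R^r$ and $\theta_k=0$, put
$$f_\theta=\Big(\sum_i e^{\theta_i}f_i^2\Big)^{1/2},\qquad g_\theta=\Big(\sum_i e^{-\theta_i}g_i^{-2}\Big)^{-1/2},\qquad \psi_\theta=f_\theta/g_\theta .$$
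Then $f_\theta$ is convex and $g_\theta$ is concave. Let $\Theta=[-4\log(1/b),4\log(1/b)]^r$, and let $\gamma_{\max}$ be a constant bounding $\psi_\theta$ on $\Theta\times\Omega$. For $\gamma\in[0,\gamma_{\max}]$, define the convex function
$$\Phi_{\theta,\gamma}=\max\{f_\theta-\gamma g_\theta,\ \phi\},$$
omitting $\phi$ if there is no constraint. Write $\Phi^*(L)=\max_{C\in\Omega}\{\langle L,C\rangle-\Phi(C)\}$. Let $\mathcal B=[-A,A]^{n\times n}$, where $A$ bounds the Lipschitz constants of all $\Phi_{\theta,\gamma}$.

> **Algorithm 1** SUMFRAC: Algorithm for $k$-Ratio Losses with a Convex Constraint
>
> **Input:** $\psi$, $\phi$, accuracy $\varepsilon$, mesh $\delta\ge\varepsilon$
> 1. For each $\theta$ in a $\delta$-grid of $\Theta$, minimize $\psi_\theta$ under the constraint to accuracy $O(\varepsilon^6)$ by bisection. Call the result $h_\theta$.
> 2. Compute an upper estimate $\bar\sigma$ of $\sigma$ by Lemma 7, with references $h_\theta$ and $N=\lceil\delta^{-r}\rceil$.
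> 3. Among all $(\theta,\gamma)\in\Theta\times[0,\gamma_{\max}]$ with $\sup_{L\in\mathcal B}\{\bar\sigma(L)-\Phi_{\theta,\gamma}^*(L)\}\le A'\varepsilon$, take one with least $\gamma$, if any exists. Minimize its $\Phi_{\theta,\gamma}$ to accuracy $\varepsilon$. Here $A'$ is a large constant.
>
> **Output:** the classifier with least $\psi$ among those found in Steps 1 and 3

**Theorem 2 (Call Bounds for SUMFRAC).** *Let $\psi$ be a $k$-ratio loss, and let $\phi$ be convex and $G$-Lipschitz. An $\varepsilon$-solution can be found with:*

*(a) $\tilde O(\varepsilon^{-r/2})$ calls, deterministically;*

*(b) $\tilde O(\varepsilon^{-2r/(r+2)})$ calls by a randomized reduction, if $r\ge2$;*

*(c) $\tilde O(\varepsilon^{-2r/(r+3)})$ calls by a randomized reduction, if $r\ge1$, $\psi$ is smooth and there is no constraint.*

## 5 Lower Bounds

The following bounds hold even if the reduction knows $\eta$ and may output any classifier. Only the marginal of $X$ is hidden.

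**Theorem 3 (Lower Bounds without Constraints).** *Let $2\le k\le n$. There is a smooth $k$-ratio loss, independent of $\varepsilon$, for which finding an $\varepsilon$-solution requires:*

*(a) $\Omega(\varepsilon^{-2r/(r+3)}/\log(1/\varepsilon))$ calls by any randomized reduction;*

*(b) $\Omega(\varepsilon^{-k/4})$ calls by any deterministic reduction.*

Part (a) matches Theorem 2(c). For $k=n$ it also matches Theorem 1, so $n$ ratios are as hard as an arbitrary Lipschitz problem, up to logarithms. The case $k>n$ follows by adding constant ratios.

**Theorem 4 (Lower Bound with a Convex Constraint).** *Let $k\ge3$, $d\ge1$ and $n\ge2d+k+2$. There are a smooth $k$-ratio loss and a constant $G$ such that, for each small $\varepsilon$, some convex, piecewise linear, $G$-Lipschitz constraint forces every randomized reduction to make*
$$\Omega\big(\varepsilon^{-\alpha}/\log(1/\varepsilon)\big)\text{ calls},\qquad \alpha=\frac{2r}{r+2+(3r+2)/d}.$$

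This exceeds the unconstrained exponent once $d>3r+2$. It approaches the exponent of Theorem 2(b) as $d\to\infty$.

## 6 Conclusion

The geometric convergence of FRACO cannot be extended to all sums of two ratios. For smooth unconstrained sums we have found the optimal randomized exponent. The exact deterministic exponent remains open, as does the constrained exponent for $3\le k<n$ with $n$ fixed. Our hard losses are constructed for the purpose, so we claim no lower bound for the macro F-measure itself. Our upper bounds are proved only for exact calls.

# Appendix

## A Proofs

For the upper bounds it suffices to produce an $O(\varepsilon)$-solution and rescale $\varepsilon$.

### A.1 Proof of Theorem 1

**Theorem (Restated).** *Lipschitz problems can be solved with $\tilde O(\varepsilon^{-2(n-1)/(n+2)})$ calls by a randomized reduction.*

Three lemmas are needed. The first is the classical center-of-gravity method, applied to the dual.

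**Lemma 5 (Convex step).** *Let $\Phi$ be convex and $A$-Lipschitz on $\Omega$, and let $\mathcal B=[-A,A]^{n\times n}$. Then*
$$v:=\min_{\mathcal C_D}\Phi=\max_{L\in\mathcal B}\{\sigma(L)-\Phi^*(L)\}.$$
*A deterministic reduction finds a mixture with $\Phi(C[h])\le v+\rho$ in $O(\log(1/\rho))$ calls.*

*Proof.* On $\Omega$ we have $\Phi(C)=\max_{L\in\mathcal B}\{\langle L,C\rangle-\Phi^*(L)\}$, so the formula follows from the minimax theorem.

Starting from $\mathcal B$, call the oracle at the centroid $L^t$ of the remaining set. The function $J_t(L)=\langle L,C[h_{L^t}]\rangle-\Phi^*(L)$ is concave and $O(1)$-Lipschitz, and $J_t(L^t)\le v$. Discard a halfspace through $L^t$ on which $J_t\le J_t(L^t)$. Such a cut leaves at most a fraction $1-1/e$ of the volume (Grünbaum, 1960).

After $O(\log(1/\rho))$ steps, each set $(1-c\rho)L+c\rho\mathcal B$ with $L\in\mathcal B$ contains a discarded point. Hence $\max_L\min_tJ_t(L)\le v+\rho$. The minimax theorem now gives weights $\alpha_t$ with $\Phi(\sum_t\alpha_tC[h_{L^t}])\le v+\rho$. ∎

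In this subsection, put $d=n-1$, identify the affine hull of $\Delta_n$ with $\mathbb R^d$, and let $\mu$ be the law of $\eta(X)$.

**Lemma 6 (Measuring polyhedra).** *If $P$ is an intersection of $s$ open or closed halfspaces, then $O(s^d)$ calls determine $\int_P\eta\,d\mu$, and hence $\mu(P)$.*

*Proof.* Every affine function has the form $\langle\eta,\ell\rangle$. Suppose first that $s\le d$. List as columns of $L$ the vectors $\ell$ of the closed halfspaces $\langle\eta,\ell\rangle\ge0$, then a zero column, then the vectors of the open halfspaces. Pad with all-ones columns. The classifier $h_L$ selects the zero column exactly on $P$, so that column of $C[h_L]$ is the required integral.

Among any $d+1$ halfspaces of $\mathbb R^d$, some membership pattern does not occur. Otherwise, after slight translations, $d+1$ hyperplanes would create $2^{d+1}$ regions, exceeding the maximum $2^{d+1}-1$. Expanding the indicator of the missing pattern expresses the product of the $d+1$ indicators as a linear combination of shorter products. By repetition, $\mathbf 1_P$ is a linear combination of products of at most $d$ of the $s$ indicators. ∎

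We also use the following result (Chazelle and Friedman, 1990; Matoušek, 1991).

**Cutting lemma.** *For a finite multiset $\mathcal H$ of affine functions and $t\ge1$, there is a partition of $\mathbb R^d$ into $O(t^d)$ cells, each an intersection of $O(1)$ open or closed halfspaces. On each cell, all but at most $|\mathcal H|/t$ of the functions have constant sign in $\{+,0,-\}$.*

The usual statement gives closed simplices and counts the hyperplanes that meet their interiors. To obtain the version above, fix a direction parallel to no facet. Assign each point to the simplex it enters when moved slightly in that direction, and split the resulting sets into relatively open faces.

A *reference classifier* is a known function $h$ of $\eta$, determined by the signs of $\mathrm{poly}(1/\varepsilon)$ known affine functions, for which $C[h]$ is known. Its regret is
$$R_{h,L}(\eta)=\sum_jh_j(\eta)\langle\eta,L_j\rangle-\min_j\langle\eta,L_j\rangle\ge0,\qquad \mathbf ER_{h,L}=\langle L,C[h]\rangle-\sigma(L).$$

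**Lemma 7 (Upper estimate of $\sigma$).** *Given $\mathrm{poly}(1/\varepsilon)$ reference classifiers and an integer $1\le N\le\mathrm{poly}(1/\varepsilon)$, one can compute $\bar\sigma$ with $\tilde O(N)$ calls so that, with probability at least $2/3$, for all $L\in\mathcal B$,*
$$\sigma(L)\le\bar\sigma(L)\le\sigma(L)+O\Big(\varepsilon+\min_h\sqrt{\mathbf ER_{h,L}^2/N}\Big).$$

*Proof.* Collect the affine functions of all the references, and add the functions $\eta_i-j\varepsilon$ for $0\le j\le1/\varepsilon$. We can draw their joint sign vector under $\mu$ as follows. Apply the cutting lemma with $t=2$ to the functions whose sign is not yet determined. Choose a cell according to its probability conditional on the cells chosen so far, and repeat. There are $O(\log(1/\varepsilon))$ stages, so by Lemma 6 a draw costs $\tilde O(1)$ calls.

Fix a representative $\tilde\eta\in\Delta_n$ of each sign vector. Then $h(\tilde\eta)=h(\eta)$, and $Z=R_{h,L}(\tilde\eta)\ge0$ differs from $R_{h,L}(\eta)$ by $O(\varepsilon)$.

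Consider all triples $(h,L,\tau)$, where $L$ lies in an $\varepsilon$-grid of $\mathcal B$ and $\tau\le A\sqrt N$ is a positive multiple of $\varepsilon$. Take an integer $\Lambda=O(\log(1/\varepsilon))$ such that there are at most $e^\Lambda/6$ triples. From $N\Lambda$ shared draws, form the following estimator in the style of Catoni (2012):
$$\hat Z=\frac{\tau}{N\Lambda}\Big(\sum_{s=1}^{N\Lambda}\log(1+Z_s/\tau)-\Lambda\Big).$$
Apply Markov's inequality to $\prod_s(1+Z_s/\tau)$ and to its reciprocal, using $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$. With probability at least $2/3$, every triple satisfies
$$\mathbf EZ-\mathbf EZ^2/\tau-2\tau/N\le\hat Z\le\mathbf EZ .$$
For the first $\tau$ above $\sqrt{N\,\mathbf EZ^2}$, the error is at most $3\sqrt{\mathbf EZ^2/N}+2\varepsilon$. It remains to set $\bar\sigma(L)=A\varepsilon+\min_{h,\tau}\{\langle L',C[h]\rangle-\hat Z_{h,L',\tau}\}$, where $L'$ is the grid point nearest to $L$. ∎

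*Proof of Theorem 1.* Let $\mathcal B=[-1,1]^{n\times n}$, $\delta=\varepsilon^{2/(d+3)}$ and $t=\lceil1/\delta\rceil$. Let $\mathcal U$ be an $\varepsilon$-grid of $\mathcal B$. Apply the cutting lemma to a multiset that gives equal total weight to two families, uniformly within each:

- the functions $\langle\eta,L_j-L_{j'}\rangle$, for $L\in\mathcal U$ and $j<j'$;
- the functions $\eta_i-j/t$, for $i\in[n]$ and $0\le j\le t$.

The second family forces each cell to meet $\Delta_n$ in a set of diameter $O(\delta)$. Measure all cells by Lemma 6, using $O(\delta^{-d})$ calls.

Say that $L$ crosses a cell if one of its functions has non-constant sign there. Each cell is crossed by at most $n^2\delta|\mathcal U|$ matrices. By Markov's inequality, at least half of the matrices cross cells of total mass at most $2n^2\delta$.

For each such $L$, let $h$ predict on every cell a class that is optimal for $L$ at one point of the cell in $\Delta_n$. This is a reference classifier. Its regret is zero on uncrossed cells and $O(\delta)$ on the others, so $\mathbf ER_{h,L}^2=O(\delta^3)$. Remove these matrices from $\mathcal U$ and repeat. After $O(\log(1/\varepsilon))$ rounds, every grid point has a reference.

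Since $\delta^{(d+3)/2}=\varepsilon$, Lemma 7 with $N=t^d$ gives $\sigma\le\bar\sigma\le\sigma+A\varepsilon$. The set
$$\hat{\mathcal C}=\{C\in\Omega:\langle L,C\rangle\ge\bar\sigma(L)-A\varepsilon\ \text{ for all }L\in\mathcal B\}$$
therefore contains $\mathcal C_D$. It also lies within distance $A\varepsilon$ of $\mathcal C_D$, because $\mathrm{dist}(C,\mathcal C_D)=\max_{L\in\mathcal B}\{\sigma(L)-\langle L,C\rangle\}$. Let $C^\circ$ minimize $\psi$ over $\hat{\mathcal C}\cap\{\phi\le0\}$. Lemma 5, applied to $\|C-C^\circ\|_1$, yields an $O(\varepsilon)$-solution. The total is $\tilde O(\delta^{-d})$ calls. ∎

### A.2 Proof of Theorem 2

**Theorem (Restated).** *For $k$-ratio losses with a convex Lipschitz constraint, exponent $r/2$ is achievable deterministically, and $2r/(r+2)$ with randomization if $r\ge2$. For smooth unconstrained losses with $r\ge1$, randomization achieves $2r/(r+3)$.*

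*Proof.* Define $\vartheta(C)\in\Theta$ by $\vartheta_i=\log\frac{f_kg_k}{f_ig_i}$. Put $u=\theta-\vartheta(C)$ and $u_k=0$. Expanding and symmetrizing gives
$$\psi_\theta^2=\sum_{i,j}\frac{f_if_j}{g_ig_j}\cosh(u_i-u_j).$$
Therefore, on $\Theta\times\Omega$,
$$c\|\theta-\vartheta(C)\|^2\le\psi_\theta(C)-\psi(C)\le A\|\theta-\vartheta(C)\|^2.\tag{1}$$

**Part (a).** Let $V(\theta)$ be the constrained minimum of $\psi_\theta$, and let $\rho=\varepsilon^6$. Apply Lemma 5 to $\Phi_{\theta,\gamma}$. If the value found exceeds $\rho$, then $V(\theta)>\gamma$. Otherwise the classifier found has $\psi_\theta\le\gamma+O(\rho)$ and $\phi\le\rho$. Bisection on $\gamma$, as in FRACO, thus takes $\tilde O(1)$ calls and gives $C_\theta=C[h_\theta]$ with
$$\psi_\theta(C_\theta)\le V(\theta)+O(\rho),\qquad\phi(C_\theta)\le\rho.$$

Let $C^*$ be optimal, let $\theta^*=\vartheta(C^*)$, and from now on let $\theta$ be the grid point nearest to $\theta^*$. By (1), $\psi^*\le V(\theta)\le\psi_\theta(C^*)\le\psi^*+O(\delta^2)$, and so
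$$\psi(C_\theta)\le\psi_\theta(C_\theta)\le\psi^*+O(\delta^2).\tag{2}$$
Step 1 alone, with $\delta=\sqrt\varepsilon$, proves (a).

**The test in Step 3.** The full algorithm makes $\tilde O(\delta^{-r})$ calls. Condition on the event of Lemma 7. Since $\sigma\le\bar\sigma$, Lemma 5 shows that any pair passing the test yields a classifier with $\psi\le\gamma+O(\varepsilon)$ and $\phi\le O(\varepsilon)$. If $\psi(C_\theta)\le\psi^*$, Step 1 has already succeeded. So assume $\psi(C_\theta)>\psi^*$. It suffices to show that $(\theta^*,\psi^*)$ passes.

By (1) and (2), $\|\theta-\vartheta(C_\theta)\|=O(\delta)$, and the same then holds with $\theta^*$ in place of the first $\theta$. Using (1) again gives $\psi_{\theta^*}(C_\theta)\le\psi^*+O(\delta^2)$. Hence $\Phi=\Phi_{\theta^*,\psi^*}$ satisfies $\Phi(C_\theta)\le O(\delta^2)$ and $\Phi(C^*)\le0$.

Fix $L\in\mathcal B$ and put $s=\Phi^*(L)-\sigma(L)$. Lemma 5 gives $s\ge0$. Writing $R_L=R_{h_\theta,L}$, we have
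$$\mathbf ER_L+\big[\Phi(C_\theta)+\Phi^*(L)-\langle L,C_\theta\rangle\big]=\Phi(C_\theta)+s\le O(\delta^2+s).\tag{3}$$
Both terms on the left are nonnegative.

**Part (b).** Since $R_L=O(1)$, (3) gives $\mathbf ER_L^2=O(\delta^2+s)$. By Lemma 7,
$$\bar\sigma(L)-\Phi^*(L)\le-s+O\Big(\varepsilon+\frac{\delta+\sqrt s}{\sqrt N}\Big)\le O\Big(\varepsilon+\frac{\delta}{\sqrt N}+\frac1N\Big).$$
For $\delta=\varepsilon^{2/(r+2)}$ and $r\ge2$, this is $O(\varepsilon)$.

**Part (c).** Now $\nabla\Phi_{\theta,\gamma}(C)$ is $O(1)$-Lipschitz in $(C,\theta,\gamma)$. The bracket in (3) is at least
$$\sup_{\|E\|_1\le\omega}\big\{\langle L-\nabla\Phi(C_\theta),E\rangle-A\|E\|_1^2\big\}\ge c\|L-\nabla\Phi(C_\theta)\|_\infty^2 .$$
The matrix $L^0=\nabla\Phi_{\theta,V(\theta)}(C_\theta)$ is within $O(\delta)$ of $\nabla\Phi(C_\theta)$. Hence $\|L-L^0\|_\infty=O(\sqrt{\delta^2+s})$.

The function $\Phi_{\theta,V(\theta)}$ is nonnegative on $\mathcal C_D$ and is $O(\rho)$ at $C_\theta$. Moving a fraction $\sqrt\rho$ of the way from $C_\theta$ to $C[h_{L^0}]$ gives $0\le O(\rho)-\sqrt\rho\,\mathbf ER_{L^0}$. Thus $\mathbf ER_{L^0}=O(\delta^3)$. Since $R_L\le R_{L^0}+2\|L-L^0\|_\infty$,
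$$\mathbf ER_L^2\le A\,\mathbf ER_{L^0}+2\|L-L^0\|_\infty\,\mathbf ER_L=O\big((\delta^2+s)^{3/2}\big).$$
Consequently
$$\bar\sigma(L)-\Phi^*(L)\le-s+O\Big(\varepsilon+\frac{\delta^{3/2}+s^{3/4}}{\sqrt N}\Big)\le O\Big(\varepsilon+\frac{\delta^{3/2}}{\sqrt N}+\frac1{N^2}\Big).$$
For $\delta=\varepsilon^{2/(r+3)}$ and $r\ge1$, this is $O(\varepsilon)$. ∎

### A.3 Proof of Theorem 3

**Theorem (Restated).** *For $2\le k\le n$, one smooth $k$-ratio loss requires $\Omega(\varepsilon^{-2r/(r+3)}/\log(1/\varepsilon))$ calls with randomization, and $\Omega(\varepsilon^{-k/4})$ without it.*

We first construct a family of densities in a general dimension $d\ge1$. For $z=(z',z_d)\in[-1,1]^d$ and $y=(a,t)\in\mathbb R^{d-1}\times\mathbb R$, put
$$\ell_y(z)=z_d-\langle a,z'\rangle-t,\qquad H(y)=\tfrac14(1-t)^2+\tfrac1{12}\|a\|_2^2 .$$
For uniform $z$ we have $\mathbf E(z_d-s)_+\le(1-s)^2/4$, with equality if $|s|\le1$. Hence $\mathbf E(\ell_y)_+\le H(y)$, with equality on $\mathcal Y=\{\|a\|_1\le1/4,\ |t|\le3/4\}$.

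Let $1/\delta$ be a positive integer, and divide $[-1/2,1/2]^d$ into $\delta^{-d}$ cubes with lower corners $z^i$. Fix a smooth nonzero $V\ge0$ compactly supported in $(0,1)^d$. Let $U=\partial_d^{\,d}V$, where $\partial_d$ differentiates in the last coordinate. Put $U_i(z)=U((z-z^i)/\delta)$, and define $V_i$ likewise. Set
$$p_\xi=2^{-d}+\delta^2\,\partial_d^2\sum_i\xi_iU_i,\qquad K_y(i)=\int U_i(z',\langle a,z'\rangle+t)\,dz'.$$
If $\|\xi\|_\infty\le c$, then $p_\xi$ is a probability density on $[-1,1]^d$, and we call $\xi$ *valid*. Two integrations by parts give
$$\Gamma_\xi(y):=\int(\ell_y)_+\,p_\xi-H(y)\le\delta^2\langle\xi,K_y\rangle,\quad\text{with equality on }\mathcal Y.\tag{4}$$

**Lemma 8 (Properties of $K_y$).**

*(i) For all $y$, $\|K_y\|_1\le A/(1+\|a\|_2)$, $\|K_y\|_\infty\le A\delta^{d-1}$ and $\|K_y\|_2^2\le A\delta^{d-1}$. The map $y\mapsto K_y$ is $A\delta^{(d-3)/2}$-Lipschitz into $\ell_2$.*

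*(ii) For every $u$, $\int\langle u,K_y\rangle^2dy\le A\delta^{2d-1}\|u\|_2^2$.*

*(iii) If $S$ contains at least half of the cubes, then $\mathcal Y_S=\{y\in\mathcal Y:\sum_{i\in S}K_y(i)^2\ge c\delta^{d-1}\}$ has volume at least $c$.*

*Proof.* (i) The $U_i$ are bounded and have disjoint supports. So $\|K_y\|_1$ is at most a constant times the volume of $\{z'\in[-1/2,1/2]^{d-1}:|\langle a,z'\rangle+t|\le1/2\}$. Each entry integrates over volume at most $\delta^{d-1}$. Now use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. The derivatives in $y$ obey the same bounds with an extra factor $A/\delta$.

(ii) Let $U_u=\sum_iu_iU_i$ and $V_u=\sum_iu_iV_i$. The Fourier transform of $\langle u,K_y\rangle$ in $t$ is $\widehat{U_u}(-\tau a,\tau)$. By Plancherel's theorem and the substitution $\zeta=-\tau a$, the integral is a constant times
$$\int|\widehat{U_u}(\zeta,\tau)|^2\,|\tau|^{1-d}\,d\zeta\,d\tau .$$
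We have $|\widehat{U_u}|=|\delta\tau|^d|\widehat{V_u}|$. Treating $|\delta\tau|\ge1$ and $|\delta\tau|<1$ separately bounds the integrand by $\delta^{d-1}(|\widehat{U_u}|^2+|\widehat{V_u}|^2)$. Finally, $\|U_u\|_2^2+\|V_u\|_2^2\le A\delta^d\|u\|_2^2$.

(iii) For $\|a\|_1\le1/4$, the entry $K_y(i)$ vanishes unless $|t|\le5/8$. Rescaling therefore gives $\int_{\mathcal Y}K_y(i)^2dy=c_0\delta^{2d-1}$, with $c_0$ independent of $i$ and $\delta$. The function $\int U(z',t)\,dz'$ is the $d$-th derivative of a nonzero compactly supported function, so continuity at $a=0$ gives $c_0>0$. Sum over $S$ and use the pointwise bound from (i). ∎

The next lemma treats $P$ densities at once, because Theorem 4 needs this generality.

**Lemma 9 (Randomized detection).** *There are $\varepsilon_0=c\delta^{(d+3)/2}\le1/4$ and a set $\mathcal Y'\subset\mathcal Y$ of $O(\delta^{-d})$ points with the following property. Suppose an algorithm adaptively evaluates $T$ linear functionals of valid $(\xi^1,\dots,\xi^P)$, and distinguishes these cases with probability at least $2/3$:*

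- *Null: $\Gamma_{\xi^v}(y)\le\varepsilon_0$ for all $v$ and all $y\in\mathbb R^d$.*
- *Planted: $\Gamma_{\xi^v}(y)\ge4\varepsilon_0$ for some $v$ and some $y\in\mathcal Y'$.*

*Then $T\ge cP\delta^{-d}/\Lambda$, where $\Lambda=\log(2P/\delta)$.*

*Proof.* Let $g=(g^1,\dots,g^P)$ be standard Gaussian, and let $\nu=\sqrt{\Lambda\delta^{d-1}}$. For a large constant $A_0$, with probability at least $0.99$,
$$\|g\|_\infty\le A_0\sqrt\Lambda,\qquad|\langle g^v,K_y\rangle|\le A_0\nu\quad\text{for all }v,y.\tag{5}$$
The first bound is a union bound. For $\|a\|_2\ge\delta^{-d}$, the second follows from it and the $\ell_1$ estimate in Lemma 8(i). The other $y$ with $K_y\ne0$ lie in a ball of radius $O(\delta^{-d})$. There, take a union bound over a $\delta^{d+1}$-net and apply the Lipschitz estimate.

Choose $v$ uniformly, and choose $y$ uniformly from $\mathcal Y_S$, where $S$ contains all cubes. Let $s$ equal $A_1\nu\delta^{1-d}K_y$ in block $v$ and zero elsewhere. We compare the priors $\xi=\kappa g$ and $\xi=\kappa(g+s)$.

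Let $\mathcal Y'$ be a $c'\delta$-net of $\mathcal Y$, with $c'$ small. By Lemma 8(i), the net point $y'$ nearest to $y$ has $\langle K_y,K_{y'}\rangle\ge c\delta^{d-1}$. Fix $A_1$ so that $\langle s^v,K_{y'}\rangle\ge5A_0\nu$. Since $\|s\|_\infty=O(\sqrt\Lambda)$, taking $\kappa=c/\sqrt\Lambda$ makes both priors valid on event (5). Put $\varepsilon_0=\kappa\delta^2A_0\nu$. By (4), on that event the first prior is null and the second is planted.

Fix the algorithm's randomness, and let it act arbitrarily on invalid inputs. By Gram–Schmidt, we may assume that it evaluates $\xi/\kappa$ along adaptively chosen orthonormal vectors $u_1,\dots,u_T$. Given the past and $s$, answer $t$ has law $N(0,1)$ under the first prior and $N(\langle u_t,s\rangle,1)$ under the second. The KL divergence between the transcripts is thus $\frac12\mathbf E\sum_t\langle u_t,s\rangle^2$. This expectation is under the first prior, which does not involve $s$.

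By Lemma 8(ii) and (iii), every unit vector $u$ satisfies
$$\mathbf E_{v,y}\langle u,s\rangle^2\le A\nu^2\delta^{2-2d}\,\delta^{2d-1}/P=A\Lambda\delta^d/P .$$
By convexity and Pinsker's inequality, the two transcript laws are within total variation $\sqrt{AT\Lambda\delta^d/P}$. Success requires this to be at least $1/3-0.02$. ∎

**Lemma 10 (Deterministic detection).** *For every subspace $W$ of dimension $T\le c\delta^{-(d+1)/2}$, there are a valid $\xi\perp W$ and $y\in\mathcal Y$ with $\Gamma_\xi(y)\ge c\delta^2$.*

*Proof.* By Auerbach's lemma, $W$ has a basis $e_1,\dots,e_T$ with $\|e_j\|_1=1$ in which all coefficients of any $w\in W$ have magnitude at most $\|w\|_1$. Let $S=\{i:\sum_j|e_j(i)|\le2T\delta^d\}$. This set contains at least half of the cubes. Write $w_S$ for $w$ with its entries outside $S$ set to zero, and let $\Pi$ project orthogonally onto $\{w_S:w\in W\}$.

Suppose that every $y\in\mathcal Y_S$ has some $w\in W$ with $\|K_y-w\|_1\le c_1$, for a small constant $c_1$. Then $\|w\|_1\le A$, so $\|w_S\|_2^2\le AT\delta^d$. Also
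$$\langle w_S,K_y\rangle\ge\sum_{i\in S}K_y(i)^2-c_1\|K_y\|_\infty\ge c\delta^{d-1}.$$
Hence $T\|\Pi K_y\|_2^2\ge c\delta^{d-2}$ on $\mathcal Y_S$. On the other hand, Lemma 8(ii) gives $\int\|\Pi K_y\|_2^2dy\le AT\delta^{2d-1}$. Together these force $T^2\ge c\delta^{-d-1}$, a contradiction if the constant in the statement is small.

So some $K_y$ with $y\in\mathcal Y$ is at $\ell_1$-distance more than $c_1$ from $W$. By duality, some $\xi\perp W$ has $\|\xi\|_\infty\le1$ and $\langle\xi,K_y\rangle>c_1$. Scale it to be valid and apply (4). ∎

*Proof of Theorem 3.* Take $d=r$, and let $X=z$ have density $p_\xi$. Put $\eta_i(z)=(1+z_i)/(2r)$ for $i\le r$, and give the remaining probability to class $r+1$. Then $q=\mathbf Eh_1$ and $w=\mathbf E[zh_1]$ are fixed linear functions of $C[h]$. Define
$$\psi(C)=\min_y\{H(y)-\mathbf E[\ell_yh_1]\}=q(1-q)-3\sum_{i<r}w_i^2-w_r .$$
Minimizing over $h$ first shows that $\psi^*=-\sup_y\Gamma_\xi(y)$.

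This loss is an affine function minus $r$ squares of linear functions. Up to an additive constant, every such function is a smooth $(r+1)$-ratio loss. Indeed, if $|x|\le M$ on $\Omega$, $M\ge2$ and $B=27M^3$, then
$$-x^2+B=\Big(\frac{B}{2M+x}-x^2\Big)+\frac{B(2M+x-1)}{2M+x}.\tag{6}$$
The first term is convex, and the second is a ratio of positive affine functions. The $r$ convex terms, the affine part and a large constant together form one further ratio, with denominator 1.

Since $\eta$ is fixed, a call reveals $n^2$ affine functionals of $\xi$. Another $n^2$ give the confusion matrix of the output.

**Part (a).** An $\varepsilon_0$-solution has loss at least $-\varepsilon_0$ in the null case, and at most $-3\varepsilon_0$ in the planted case. For a reduction with $T$ calls, Lemma 9 with $P=1$ gives $n^2(T+1)\ge c\delta^{-r}/\Lambda$. Choose $\delta\asymp\varepsilon^{2/(r+3)}$ with $\varepsilon_0\ge\varepsilon$.

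**Part (b).** Run the reduction at $\xi=0$, and let $W$ be spanned by the $n^2(T+1)$ functionals above. For each valid $\xi\perp W$, the run, the output and its confusion matrix are unchanged. The output's loss is nonnegative because $\Gamma_0\le0$. If $n^2(T+1)\le c\delta^{-(r+1)/2}$, Lemma 10 supplies such a $\xi$ with $\psi^*\le-c\delta^2$. Choose $\delta\asymp\sqrt\varepsilon$ with $c\delta^2>\varepsilon$. ∎

### A.4 Proof of Theorem 4

**Theorem (Restated).** *For $r\ge2$ and $n\ge2d+r+3$, one convex constraint can force $\Omega(\varepsilon^{-\alpha}/\log(1/\varepsilon))$ calls, where $\alpha=2r/(r+2+(3r+2)/d)$.*

*Proof.* The constraint will let $r$ free coordinates select one of many linear losses, each concerning a small subpopulation.

**The distribution.** For a large integer $J$, take $P=J^d$ tags $v\in\{1/J,\dots,1\}^d$, and set $1/\delta=\lceil P^{(r-2)/(2d)}\rceil$.

With probability $1/2$, the instance is $(v,z)$, where $v$ is uniform and $z\sim p_{\xi^v}$. On this *main part*, $\eta$ is a fixed injective affine function of $(z,v,\|v\|_2^2)$, supported on $2d+2$ classes. Otherwise, the instance is one of $r+1$ equally likely atoms, each with its own additional class as a deterministic label.

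Let $x\in[0,1]^r$ collect the values of $h_1$ at the first $r$ atoms. Let $s$ be its value at the last atom, rescaled to a large constant interval centered at zero. Both are affine functions of $C[h]$, and both can be set freely.

**The linear losses.** Put $\lambda=1/(2J^2)$. For each *option* $o=(v,y)$ with $y\in\mathcal Y'$, define
$$E_o(C)=\frac\lambda PH(y)-\mathbf E\big[(\lambda\ell_y(z)-\|v'-v\|_2^2)\,h_1(v',z)\ \big|\ \text{main part}\big].$$
This is affine in $C$ with bounded coefficients. Since $|\ell_y|\le2$, the factor multiplying $h_1$ is nonpositive when $v'\ne v$. Therefore
$$\min_hE_o(C[h])=-\frac\lambda P\,\Gamma_{\xi^v}(y).\tag{7}$$
The minimum is attained by $h_1=\mathbf 1\{v'=v,\ \ell_y>0\}$. This classifier predicts class 1 on at most a fraction $1/P$ of the main part, so it has $E_{o'}\le A/P$ for every option $o'$.

**The loss and constraint.** There are $O(P\delta^{-d})=O(P^{r/2})$ options. Take a grid $\{0,\rho,\dots,1\}^r$, with integer $1/\rho=O(\sqrt P)$, that has at least this many points. Fix a map $u\mapsto o(u)$ from the grid onto the options. For a large constant $A_2$, define
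$$\Psi=\max_u\Big\{E_{o(u)}+A_2\Big(\frac\rho2\|x-u\|_1-\|x-u\|_2^2\Big)\Big\},$$
$$\psi=s-A_2\|x\|_2^2,\qquad\phi=\Psi-\psi .$$
By (6), $\psi$ is a smooth $k$-ratio loss up to a constant. The quadratic terms cancel in $\phi$, so $\phi$ is convex, piecewise linear and $O(1)$-Lipschitz. Choose the range of $s$ large enough that $\phi=0$ can always be arranged. Then $\psi^*=\min_{\mathcal C_D}\Psi$. Put $\varepsilon=\lambda\varepsilon_0/P\le1/(4P)$.

**Null case.** At the grid point nearest to $x$, the term multiplying $A_2$ is nonnegative. By (7), $\Psi\ge-\varepsilon$ on $\mathcal C_D$. Every $\varepsilon$-solution therefore has $\psi=\Psi-\phi\ge-2\varepsilon$.

**Planted case.** Take the minimizer in (7) for a planted option $o(u)$, and set $x=u$. The term for $u$ is at most $-4\varepsilon$. Every other term is at most $A/P-A_2\rho^2/2\le-1/P\le-4\varepsilon$. Thus $\psi^*\le-4\varepsilon$, and every $\varepsilon$-solution has $\psi\le-3\varepsilon$.

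The loss of the output distinguishes the two cases. As before, Lemma 9 gives $n^2(T+1)\ge cP^{r/2}/\log P$. Finally,
$$\varepsilon\asymp P^{-1-2/d}\,\delta^{(d+3)/2}\asymp P^{-(r+2+(3r+2)/d)/4},$$
so $P^{r/2}\asymp\varepsilon^{-\alpha}$. Consecutive values of $J$ change $\varepsilon$ by a bounded factor, which extends the bound to all small $\varepsilon$. ∎
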